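\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}

\title{A Short Proof of a Corrected Fuzzy $H_\infty$ Filter Design for
Time-Delay Systems with Mismatched Premise Membership Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the criteria of Ma, Xia, Li and Ma for $H_\infty$
filtering of T--S fuzzy systems with a time-varying delay, in which plant and
filter may have different membership functions. As printed, the criteria are
false: their linear matrix inequalities (LMIs) can be feasible for a plant that
is not asymptotically stable. We correct them by two linear constraints on the
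weights of the delayed terms. The corrected criteria cover the same plants,
delays and filters, and give exponential stability together with the
$H_\infty$ bound. Their proof evaluates the LMI on one explicit vector, and
needs no free-matrix integral inequality, Schur complement or congruence
transformation. The same proof shows that the original LMIs remain sufficient
when the delay and the plant memberships vary slowly enough. Finally, three
examples show that no part of the correction can simply be omitted.
\end{abstract}

\section{Introduction}

Estimating a signal from noisy measurements is harder when the plant is
nonlinear and its state is delayed. A common approach is to write the plant as
a Takagi--Sugeno (T--S) blend of linear systems and to compute an $H_\infty$
filter from LMIs. Delay-dependent designs of this kind were given in
\cite{Lin08,ZXT09,Huang11}, and \cite{Lin07} used Lyapunov--Krasovskii
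functionals whose weights depend on the membership functions.

Ma, Xia, Li and Ma \cite{Ma} combined such a functional with imperfect premise
matching \cite{Lam09}, so that the filter has its own rules and memberships.
Their Theorem~1 is independent of the memberships, and their Theorem~2 uses
bounds on them. The proof applies the integral inequality of \cite{Zeng15} and
specializes its three free matrices. It then takes a Schur complement, bounds a
term $-MO^{-1}M$, partitions and perturbs $M$, applies a congruence, and
changes the coordinates of the filter.

However, these theorems cannot be proved as printed, because they are false.
The bound $\rho$ on the rate of the delay is missing from the LMIs. Also, when
the functional is differentiated, two weights that belong to past times are
evaluated at the present time. Each of these three points alone leads to a
counterexample. What we prove is therefore a \emph{corrected} form of both
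theorems. It keeps the rule-dependent weights and the membership bounds, and
changes only the LMIs. When the weights are common to all rules, the correction
amounts to restoring one factor $1-\rho$.

Moreover, the whole chain of steps listed above can be replaced by one
substitution. The quadratic form of the final LMI, evaluated at the vector
\eqref{eta} below, is already an upper bound for the dissipation rate. This is
also shorter than running the usual argument with Jensen's inequality, which
still needs the Schur complement and the bound on $-MO^{-1}M$.

The ingredients are known. The functional, the structure of $M$ and the filter
formulas are those of \cite{Ma}. The use of Jensen's inequality is standard
\cite{Fridman14}. Treating the derivative of the state as a coordinate of a
quadratic form is the idea of the descriptor method \cite{FS02,Fridman14}.
Slack matrices for membership bounds go back at least to \cite{Sala07,Lam09}.
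The closest precedent for discarding the refined integral inequality is
\cite{Zhang17}, which proves that the Wirtinger-based and Jensen inequalities
give equivalent stability criteria for a simple functional. Our contribution is
the correction, the one-vector proof and the counterexamples.

Section~2 states the problem and the LMI matrix. Section~3 proves the corrected
criteria, Section~4 gives the counterexamples, and Section~5 concludes.

\section{Preliminaries}

We write $|v|_X^2=v^TXv$ for any symmetric $X$, and $\Sym\{X\}=X+X^T$. The
delay is continuously differentiable and satisfies
\begin{equation}\label{tau}
0\le\tau(t)<h,\qquad \dot\tau(t)\le\rho .
\end{equation}
For a signal $x$, put $x_\tau(t)=x(t-\tau(t))$.

\subsubsection*{Plant and filter}
The plant has $p$ rules and the filter has $c$ rules:
\begin{equation}\label{plant}
\begin{bmatrix}\dot x\\ y\\ z\end{bmatrix}
=\sum_{i=1}^p\phi_i
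\begin{bmatrix}A_i&A_{\tau i}&B_i\\ C_i&C_{\tau i}&D_i\\
E_i&E_{\tau i}&0\end{bmatrix}
\begin{bmatrix}x\\ x_\tau\\ w\end{bmatrix},
\qquad
\begin{bmatrix}\dot x_f\\ z_f\end{bmatrix}
=\sum_{j=1}^c n_j
\begin{bmatrix}A_{fj}&B_{fj}\\ C_{fj}&0\end{bmatrix}
\begin{bmatrix}x_f\\ y\end{bmatrix}.
\end{equation}
Here $x,x_f\in\mathbb R^n$ and $w\in L_2[0,\infty)$. Each of the families
$(\phi_i)$ and $(n_j)$ is nonnegative and sums to one. The memberships may
depend on any premise variables. We use only that, along a solution, they are
Borel functions of $t$, and we set $\phi_i(t)=\phi_i(0)$ for $t<0$. Solutions
have a continuous history on $[-h,0]$ and are locally absolutely continuous for
$t\ge0$. Derivatives are understood almost everywhere.

Put $d_{ij}=\phi_in_j$, $\zeta=\col(x,x_f)$ and $e=z-z_f$. The filtering system
is
\begin{equation}\label{sys}
\dot\zeta=\sum_{i,j}d_{ij}F_{ij}\xi,\qquad
e=\sum_{i,j}d_{ij}G_{ij}\xi,\qquad
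\xi=\col(\zeta,\zeta_\tau,u,v,w),
\end{equation}
where
\begin{align*}
F_{ij}&=\left[\begin{array}{cc|cc|c|c|c}
A_i&0&A_{\tau i}&0&0&0&B_i\\
B_{fj}C_i&A_{fj}&B_{fj}C_{\tau i}&0&0&0&B_{fj}D_i
\end{array}\right],\\
G_{ij}&=\left[\begin{array}{cc|cc|c|c|c}
E_i&-C_{fj}&E_{\tau i}&0&0&0&0\end{array}\right].
\end{align*}
The vectors $u,v\in\mathbb R^{2n}$ multiply zero columns, so they are
arbitrary. We keep them in order to have the same LMI blocks as \cite{Ma}.

\subsubsection*{Fuzzy $H_\infty$ filter problem}
Given $\gamma>0$, we say that a filter \emph{solves the problem} if
\begin{enumerate}
\item[(i)] system \eqref{sys} is exponentially stable when $w=0$;
\item[(ii)] for zero history,
$\int_0^T|e|^2dt\le\gamma^2\int_0^T|w|^2dt$ for all $T>0$ and
$w\in L_2[0,\infty)$.
\end{enumerate}
In \cite{Ma}, only asymptotic stability is required in (i).

\subsubsection*{The LMI matrix}
Fix a scalar $\upsilon$. Throughout, the \emph{design variables} are
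$2n\times2n$ matrices
\begin{equation}\label{vars}
M=\begin{bmatrix}M_{11}&M_{22}\\ M_{22}&M_{22}\end{bmatrix}>0,
\qquad N_i>0,\qquad O_i>0,
\end{equation}
and matrices $\mathscr A_j,\mathscr B_j,\mathscr C_j$, which define the filter
\begin{equation}\label{filter}
A_{fj}=M_{22}^{-1}\mathscr A_j,\qquad
B_{fj}=M_{22}^{-1}\mathscr B_j,\qquad C_{fj}=\mathscr C_j .
\end{equation}
Put $N(t)=\sum_i\phi_i(t)N_i$ and $O(t)=\sum_i\phi_i(t)O_i$. Define constant
matrices $\Pi_1,\Pi_2,\Pi_3$ by
\[
\Pi_1\xi=\zeta-\zeta_\tau,\qquad
\Pi_2\xi=\zeta+\zeta_\tau-2u,\qquad
\Pi_3\xi=\zeta-\zeta_\tau-6u+6v .
\]
For symmetric $2n\times2n$ matrices $S$ and $R$, let
\begin{equation}\label{Omega}
\Omega_{ij}(S,R)=\begin{bmatrix}
\Theta_{ij}&\sqrt h\,F_{ij}^TM&G_{ij}^T\\
{*}&-2\upsilon M+\upsilon^2O_i&0\\
{*}&{*}&-I\end{bmatrix},
\end{equation}
where
\[
\Theta_{ij}=\Sym\{[\,I\ 0\ 0\ 0\ 0\,]^TMF_{ij}\}
+\diag(N_i,-S,0,0,-\gamma^2I)
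-\frac1h\sum_{k=1}^3(2k-1)\Pi_k^TR\,\Pi_k .
\]
This matrix is affine in the design variables and in $S,R$, because
\[
MF_{ij}=\left[\begin{array}{cc|cc|c|c|c}
M_{11}A_i+\mathscr B_jC_i&\mathscr A_j&
M_{11}A_{\tau i}+\mathscr B_jC_{\tau i}&0&0&0&M_{11}B_i+\mathscr B_jD_i\\
M_{22}A_i+\mathscr B_jC_i&\mathscr A_j&
M_{22}A_{\tau i}+\mathscr B_jC_{\tau i}&0&0&0&M_{22}B_i+\mathscr B_jD_i
\end{array}\right].
\]
The matrix $\tilde\Omega_{ij}$ of \cite[Theorem~1]{Ma} is exactly
$\Omega_{ij}(N_i,O_i)$, with tildes dropped and one misprinted $\mathscr B_i$
read as $\mathscr B_j$.

\section{Main Results}

We first give a condition along solutions. The two finite LMI criteria then
follow by averaging.

\begin{lemma}\label{main}
Fix design variables and $\varepsilon>0$. Suppose that along every solution,
for every $t\ge0$, there are symmetric matrices $S,R$ such that
\begin{gather}
\Omega(t):=\sum_{i,j}d_{ij}(t)\,\Omega_{ij}(S,R)\le-\varepsilon I,\label{neg}\\
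S\le(1-\dot\tau(t))\,N(t-\tau(t)),\qquad
0\le R\le O(s)\quad\text{for } t-h\le s\le t.\label{past}
\end{gather}
Then the filter \eqref{filter} solves the problem.
\end{lemma}

\begin{proof}
Let
\[
V(t)=|\zeta(t)|_M^2+\int_{t-\tau(t)}^t|\zeta(s)|_{N(s)}^2\,ds
+\int_{t-h}^t(s-t+h)\,|\dot\zeta(s)|_{O(s)}^2\,ds .
\]
This function is nonnegative and locally absolutely continuous for $t\ge h$,
and for $t\ge0$ if the history is zero. Its derivative is
\begin{equation}\label{dV}
\dot V=2\zeta^TM\dot\zeta+|\zeta|_{N(t)}^2+h|\dot\zeta|_{O(t)}^2
-(1-\dot\tau)|\zeta_\tau|_{N(t-\tau)}^2
-\int_{t-h}^t|\dot\zeta(s)|_{O(s)}^2\,ds .
\end{equation}
The diagonal block $-2\upsilon M+\upsilon^2O(t)$ of $\Omega(t)$ is negative
definite, so $\upsilon\ne0$. Evaluate $\Omega(t)$ on the vector
\begin{equation}\label{eta}
\eta=\col\Bigl(\zeta,\ \zeta_\tau,\ \frac{\zeta+\zeta_\tau}2,\
\frac{\zeta+2\zeta_\tau}3,\ w,\ \frac{\sqrt h}{\upsilon}\dot\zeta,\ e\Bigr).
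\end{equation}
Its first five blocks form a vector $\xi$ with $\Pi_2\xi=\Pi_3\xi=0$. By
\eqref{sys}, the terms containing the sixth and the seventh block are,
respectively,
\[
\frac{2h}{\upsilon}|\dot\zeta|_M^2
+\frac h{\upsilon^2}\bigl(-2\upsilon|\dot\zeta|_M^2
+\upsilon^2|\dot\zeta|_{O(t)}^2\bigr)=h|\dot\zeta|_{O(t)}^2,
\qquad 2|e|^2-|e|^2=|e|^2 .
\]
Hence
\begin{equation}\label{form}
\eta^T\Omega(t)\eta=2\zeta^TM\dot\zeta+|\zeta|_{N(t)}^2+h|\dot\zeta|_{O(t)}^2
-|\zeta_\tau|_S^2-\frac1h|\zeta-\zeta_\tau|_R^2+|e|^2-\gamma^2|w|^2 .
\end{equation}
By Cauchy--Schwarz,
$|\zeta-\zeta_\tau|_R^2\le h\int_{t-h}^t|\dot\zeta(s)|_R^2\,ds$. Comparing
\eqref{dV} with \eqref{form} term by term and using \eqref{past}, we get
\begin{equation}\label{diss}
\dot V+|e|^2-\gamma^2|w|^2\le\eta^T\Omega(t)\eta\le-\varepsilon|\eta|^2 .
\end{equation}
For zero history $V(0)=0$, and integrating \eqref{diss} over $[0,T]$ gives
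(ii).

For (i), let $w=0$. The identity
$h\zeta(t)=\int_{t-h}^t[\zeta(s)+(s-t+h)\dot\zeta(s)]\,ds$ bounds the first
term of $V(t)$ by a constant times $\int_{t-h}^t|\eta|^2ds$. The other two
terms obey such a bound by their definition. So, with a constant $\kappa$
independent of the solution, \eqref{diss} gives
\[
V(t)\le\kappa\varepsilon\int_{t-h}^t|\eta|^2ds
\le\kappa\bigl(V(t-h)-V(t)\bigr),\qquad t\ge2h .
\]
Thus $V(t)\le\frac{\kappa}{1+\kappa}V(t-h)$ for $t\ge2h$, and $V$ is
nonincreasing on $[h,\infty)$. The coefficients of \eqref{sys} are bounded, so
Gronwall's inequality bounds $V(h)$ and $\max_{[0,h]}|\zeta|^2$ by a constant
times $\max_{[-h,0]}|\zeta|^2$. Since $|\zeta|_M^2\le V$, this proves (i).
\end{proof}

\begin{remark}
In \cite{Ma}, the last two terms of \eqref{dV} carry $N(t)$ and $O(t)$ in place
of $N(t-\tau)$ and $O(s)$, and the factor $1-\dot\tau$ is later dropped.
Condition \eqref{past} accounts for these three differences.
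\end{remark}

\begin{remark}
Nothing is lost by the choice of $u,v$ in \eqref{eta}. These blocks enter the
quadratic form only through
$-\frac3h|\Pi_2\xi|_R^2-\frac5h|\Pi_3\xi|_R^2$, so our choice maximizes it. The
refined integral inequality therefore gains nothing here, in agreement with
\cite{Zhang17}.
\end{remark}

\begin{theorem}\label{T1}
Let $h,\rho,\upsilon$ and $\gamma>0$ be given. Suppose that there are design
variables and symmetric matrices $S_{ij},R_{ij}$ such that, for $1\le i,k\le p$
and $1\le j\le c$,
\begin{gather}
\Omega_{ij}(S_{ij},R_{ij})<0,\label{L1}\\
S_{ij}\le(1-\rho)N_k,\qquad 0\le R_{ij}\le O_k .\label{side}
\end{gather}
Then the filter \eqref{filter} solves the problem for all memberships and all
delays satisfying \eqref{tau}.
\end{theorem}

\begin{proof}
Take $S=\sum d_{ij}(t)S_{ij}$ and $R=\sum d_{ij}(t)R_{ij}$. By \eqref{side},
$S\le(1-\rho)N(s)$ and $0\le R\le O(s)$ for every $s$, which implies
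\eqref{past}. The matrices $S,R$ enter \eqref{Omega} linearly, with
coefficients independent of $i,j$, so
\begin{equation}\label{avg}
\Omega(t)=\sum_{i,j}d_{ij}(t)\,\Omega_{ij}(S_{ij},R_{ij}).
\end{equation}
The finitely many strict inequalities \eqref{L1} now give \eqref{neg}, and
Lemma~\ref{main} applies.
\end{proof}

\begin{theorem}\label{T2}
Suppose that the memberships satisfy
$\underline d_{ij}\le d_{ij}(t)\le\bar d_{ij}$ for given constants
$\underline d_{ij},\bar d_{ij}$. For such memberships, Theorem~\ref{T1} remains
true if \eqref{L1} is replaced by
\begin{equation}\label{L2}
\Omega_{ij}(S_{ij},R_{ij})-U_{ij}+Q_{ij}
+\sum_{r,s}\bigl(\bar d_{rs}U_{rs}-\underline d_{rs}Q_{rs}\bigr)<0
\end{equation}
for some matrices $U_{ij}\ge0$ and $Q_{ij}\ge0$.
\end{theorem}

\begin{proof}
Take the same $S,R$, and let $-\varepsilon I<0$ bound all the left sides of
\eqref{L2}. Multiplying by $d_{ij}$, summing and using \eqref{avg}, we obtain
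\[
\Omega(t)+\sum_{i,j}(\bar d_{ij}-d_{ij})U_{ij}
+\sum_{i,j}(d_{ij}-\underline d_{ij})Q_{ij}\le-\varepsilon I .
\]
Both sums are positive semidefinite, so \eqref{neg} holds.
\end{proof}

\begin{remark}
Our $U_{ij}$ is called $M_{ij}$ in \cite{Ma}. The displayed statement of
\cite[Theorem~2]{Ma} has misprints in its two sums and omits the signs of the
slack matrices. Read literally, it is always feasible: take $M_{ij}=0$ and
$Q_{ij}$ very negative. The form \eqref{L2} follows the proof given there. By
the \emph{original LMIs} we mean \eqref{L1} or \eqref{L2} with $S_{ij}=N_i$ and
$R_{ij}=O_i$, and without \eqref{side}.

For common weights $N_i=N$ and $O_i=O$, the choice $S_{ij}=(1-\rho)N$,
$R_{ij}=O$ satisfies \eqref{side}. It gives the original LMIs with one factor
restored, and exactly the original LMIs if $\rho=0$.
\end{remark}

The original LMIs also suffice, unchanged, under an assumption of slow
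variation.

\begin{corollary}
For each solution of the original LMIs there is $\theta\in(0,1)$ with the
following property. The filter \eqref{filter} solves the problem whenever,
along all solutions of \eqref{sys} and for all $t\ge0$,
\[
\theta N(t)\le(1-\dot\tau(t))N(t-\tau(t)),\qquad
\theta O(t)\le O(s)\quad\text{for }t-h\le s\le t,
\]
and, in the case of \eqref{L2}, the membership bounds hold. The displayed
inequalities hold if $\rho$ and
$\max_i\sup_{|t-s|\le h}|\phi_i(t)-\phi_i(s)|$ are small enough.
\end{corollary}

\begin{proof}
The LMIs are strict, so they persist with $S_{ij}=\theta N_i$ and
$R_{ij}=\theta O_i$ for some $\theta\in(0,1)$. Averaging as above gives
\eqref{neg} with $S=\theta N(t)$ and $R=\theta O(t)$, and \eqref{past} is the
assumption. The last assertion holds because $N(t)$ and $O(t)$ are bounded and
uniformly positive definite.
\end{proof}

\section{Examples}

Three examples show that the original LMIs are not sufficient in general. They
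are verified by hand and are not used in Section~3. Each satisfies
$\Omega_{ij}(N_i,O_i)<0$, and hence also the original form of \eqref{L2} with
zero slack matrices. The next lemma reduces the verification to the plant.

\begin{lemma}\label{embed}
Let $\upsilon\ge h$. Let $\hat N_i,\hat O_i>0$ be $n\times n$ matrices with
$X_i=2\upsilon I-\upsilon^2\hat O_i>0$. Suppose that, with
$f=A_ia+A_{\tau i}b+B_iw$, each form
\[
q_i(a,b,w)=2a^Tf+|a|_{\hat N_i}^2-|b|_{\hat N_i}^2
-\frac1h|a-b|_{\hat O_i}^2+h|f|_{X_i^{-1}}^2
+|E_ia+E_{\tau i}b|^2-\gamma^2|w|^2
\]
is negative definite. Choose
\[
C_i=A_i+I,\quad C_{\tau i}=A_{\tau i},\quad D_i=B_i,\qquad
\mathscr A_j=\mathscr B_j=-I,\quad\mathscr C_j=0,
\]
and, with $K=\left[\begin{smallmatrix}I&0\\ I&I\end{smallmatrix}\right]$,
\[
M=K^TK,\qquad N_i=K^T\diag(\hat N_i,I/2)K,\qquad
O_i=K^T\diag(\hat O_i,I/\upsilon)K .
\]
Then \eqref{vars} holds and $\Omega_{ij}(N_i,O_i)<0$ for all $i,j$.
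\end{lemma}

\begin{proof}
We have $M_{11}=2I$ and $M_{22}=I$, so $A_{fj}=B_{fj}=-I$. In the coordinates
$K\zeta=\col(x,r)$, each rule of \eqref{sys} splits into the plant and
$\dot r=-r$. The last two diagonal blocks of \eqref{Omega} are negative
definite. Write $K\zeta=\col(a,a')$ and $K\zeta_\tau=\col(b,b')$. The Schur
complement of those two blocks has the quadratic form
\[
q_i(a,b,w)-\Bigl(\frac32-\frac h\upsilon\Bigr)|a'|^2-\frac12|b'|^2
-\frac{|a'-b'|^2}{h\upsilon}
-\frac3h|\Pi_2\xi|_{O_i}^2-\frac5h|\Pi_3\xi|_{O_i}^2,
\]
which is negative for $\xi\ne0$.
\end{proof}

The first two examples use the rotating-frame idea of Markus and Yamabe
\cite{MY60}. In both, $n=2$, the delay is constant, $\rho=0$, the matrices
$B_i,E_i,E_{\tau i}$ vanish, and $\gamma>0$ is arbitrary. Put
$J=\left[\begin{smallmatrix}0&-1\\ 1&0\end{smallmatrix}\right]$.

\subsection{Example 1: rule-dependent $N_i$, common $O_i$}

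Index four rules by $i=(\alpha,\beta)\in\{-1,1\}^2$. Take $\tau=\pi/2$, $h=2$,
$\upsilon=120$ and
\begin{gather*}
\phi_i(t)=\tfrac14(1+\alpha\cos2t)(1+\beta\sin2t),\qquad
Z_i=\begin{bmatrix}\alpha&\beta\\ \beta&-\alpha\end{bmatrix},\\
\hat N_i=2I-Z_i,\qquad \hat O_i=I/\upsilon,\qquad
A_i=J-\hat N_i,\qquad A_{\tau i}=J .
\end{gather*}
Since $Z_i^2=2I$, we have $\hat N_i>0$. Also
\[
2a^Tf+|a|_{\hat N_i}^2-|b|_{\hat N_i}^2=|\col(a,b)|_{H_i-2I}^2,\qquad
H_i=\begin{bmatrix}Z_i&J\\ -J&Z_i\end{bmatrix},
\]
and $H_i^2=3I$ because $Z_iJ=-JZ_i$. The squared Frobenius norm of $A_i$ is
$14$, so $|f|^2\le15(|a|^2+|b|^2)$. As $X_i=120I$, it follows that
\[
q_i\le\bigl(\sqrt3-2+\tfrac14\bigr)(|a|^2+|b|^2)-\gamma^2|w|^2 .
\]
This is negative definite, so the original LMIs hold by Lemma~\ref{embed}.

Now let $x(t)=\col(\cos t,\sin t)$. Then $\sum_i\phi_i(t)Z_ix(t)=x(t)$ and
$Jx_\tau=x$. Hence
\[
\sum_i\phi_i(A_ix+A_{\tau i}x_\tau)=Jx-2x+x+x=\dot x .
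\]
Every multiple of $x$ is a periodic solution of the unforced plant. No filter
can therefore make \eqref{sys} asymptotically stable. This disproves
Theorems~1 and~2 of \cite{Ma}, even with the factor $1-\rho$ restored.

\subsection{Example 2: rule-dependent $O_i$, common $N_i$}

Take $h=\upsilon=1$, $\omega=8/5$ and $\tau=\pi/(2\omega)<1$. Start from the
single set of matrices
\[
A=\begin{bmatrix}0&0\\ \omega&-\omega\end{bmatrix},\quad
A_\tau=\begin{bmatrix}-1/10&0\\ -\omega&0\end{bmatrix},\quad
X=\diag(1/10,\omega),\quad \hat O=2I-X,\quad \hat N=I/20 .
\]
Here $f+Xa=(a_1-b_1)\col(1/10,\omega)$, so
\[
2a^Tf+|f|_{X^{-1}}^2=|f+Xa|_{X^{-1}}^2-|a|_X^2
=\tfrac{17}{10}(a_1-b_1)^2-|a|_X^2 .
\]
Since $\hat O=\diag(19/10,2/5)$, we get
$q\le-\frac1{20}(|a|^2+|b|^2)-\gamma^2|w|^2$.

Let $W_\vartheta=\exp(\vartheta J)$. Conjugating $(A,A_\tau,\hat O)$ by the
rotation $W_\vartheta$ preserves the hypotheses of Lemma~\ref{embed}, with the
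same $\hat N$. The conjugated triple equals
$\Lambda(\cos2\vartheta,\sin2\vartheta)$ for an affine map $\Lambda$ on
$\mathbb R^2$. The hypotheses are open conditions, so they hold for
$\Lambda(\sigma)$ at all points $\sigma$ near the unit circle. In particular
they hold at the vertices $\sigma_1,\dots,\sigma_p$ of a circumscribed regular
polygon with $p$ large. Take $\Lambda(\sigma_i)$ as the data of rule $i$. The
original LMIs then hold with a common $N_i$.

Triangulating the polygon gives continuous memberships with
$\sum_i\phi_i(t)\sigma_i=(\cos2\omega t,\sin2\omega t)$. The plant becomes
\[
\dot x=W_{\omega t}AW_{\omega t}^Tx+W_{\omega t}A_\tau W_{\omega t}^Tx_\tau .
\]
For $x(t)=W_{\omega t}\col(1,0)$ we have $x_\tau=W_{\omega t}\col(0,-1)$, and
both sides equal $W_{\omega t}\col(0,\omega)$. Again the plant is not
asymptotically stable.

\subsection{Example 3: one rule, varying delay}

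Let $0<\rho<1$ and $1<\gamma^2<1/(1-\rho)$. Consider the scalar plant
$\dot x=-x+w$, $z=x_\tau$. Choose $L>2$ with $(L-2)/(1-\rho)>\gamma^2L$, and
put $T=h=L/(1-\rho)$. Let $\tau(t)=\rho t$ on $[0,T]$. Since $\rho T<h$, this
extends to a delay satisfying \eqref{tau}.

Take $1<\hat N<2-\gamma^{-2}$ and $\hat O=1/\upsilon$. As $\upsilon\to\infty$,
the form $q$ tends to
\[
-(2-\hat N)a^2+2aw-\gamma^2w^2-(\hat N-1)b^2,
\]
which is negative definite. For large $\upsilon$, Lemma~\ref{embed} thus gives
a solution of the original LMIs whose filter has $z_f=0$.

Start from zero history, and let $w=1$ on $[0,L]$ and $w=0$ afterwards. Then
$x(s)=1-\exp(-s)$ on $[0,L]$ and $e(t)=x((1-\rho)t)$ on $[0,T]$. Therefore
\[
\int_0^T|e|^2dt=\frac1{1-\rho}\int_0^L\bigl(1-\exp(-s)\bigr)^2ds
\ge\frac{L-2}{1-\rho}>\gamma^2\int_0^T|w|^2dt .
\]
So for every $\rho\in(0,1)$ the original LMIs can certify an attenuation level
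that their filter does not achieve.

\begin{remark}
The examples show that none of the three parts of the correction can be
omitted. They do not show that \eqref{side} is the least conservative repair.
We have not recomputed the attenuation levels tabulated in \cite{Ma}.
\end{remark}

\section{Conclusions}

The two filter design criteria of \cite{Ma} fail as printed. Once the weights
of the delayed terms are constrained by \eqref{side}, both hold for the
original class of plants, delays and mismatched memberships, and they give
exponential stability. The proof consists of one differentiation, the
Cauchy--Schwarz inequality and the substitution \eqref{eta}, followed by
averaging over the rules. Without \eqref{side}, the original LMIs remain
sufficient when the delay and the plant memberships vary slowly enough.

\end{document}
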